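# On the Boundary Behavior of Impurity-Based Splitting Rules: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a smooth impurity measure always has an optimal cut at a boundary point if and only if it is concave along the lines through the vertices of the probability simplex. The same condition governs its gain ratio. For two classes we determine, with no regularity assumption, all impurity measures that cut only at boundary points.

## 1 Introduction

A decision tree learner divides its training data by repeatedly comparing an attribute with a threshold. To choose the threshold at a node, it sorts the $N$ samples by attribute value and cuts after the first $n$, where $n$ minimizes

$$f(n)=\frac nN\,I(\text{class proportions on the left})+\frac{N-n}{N}\,I(\text{class proportions on the right}).$$

Here $I$ is an impurity measure, such as Entropy or Gini (Breiman, Friedman, Olshen, & Stone, 1984). One expects the chosen cut to be a *boundary point*, meaning that its two neighbors have different classes. For which $I$ is this guaranteed?

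Fayyad and Irani (1992) proved the guarantee for Entropy. Codrington and Brodley (1997, Theorem 4.1) proved it for every strictly concave $I$. They also showed that a concave $I$ has at least one optimal boundary point, and they treated gain ratios under additional differentiability and limit conditions.

Elomaa and Rousu (1999) called a rule *well-behaved* if it always has an optimum on boundary points, and developed the theory for multiway splits. They later reduced the candidates to segment borders, both for convex evaluation functions and for some non-convex ones (Elomaa & Rousu, 2000, 2002). Their necessity results concern which cut points must be examined, rather than which impurity measures may be used. Zimmermann (2019) relaxed several of the usual axioms on $I$, but retained concavity. We know of no earlier condition on $I$ that is both necessary and sufficient.

We give such conditions. Call $I$ *ray-concave* if it is concave on each line through a pure class distribution.

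- **A weaker hypothesis** – Strict ray-concavity can replace strict concavity in the theorem of Codrington and Brodley. It also suffices for the gain ratio, with no side conditions.
- **A converse** – For any number of classes, a smooth measure is well-behaved exactly when it is ray-concave. An analytic measure cuts *only* at boundary points exactly when it is ray-concave and is affine on no edge of the simplex.
- **A classification** – For two classes we find all functions $I$ that cut only at boundary points. Some are continuous, symmetric and not concave.

The converse is the difficult direction. A defect in $I$ easily produces a local optimum between two samples of one class. A counterexample needs a global optimum, however, and when attribute values are distinct every other position competes, at values of $I$ about which nothing is known.

Section 2 collects standard facts and Section 3 fixes notation. Section 4 contains the theorems, and Section 5 applies them to particular measures.

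## 2 Mathematical Preliminaries

Let $m\ge2$ be the number of classes and $\Omega\subset\mathbb R^m$ the probability simplex, with vertices $e_1,\dots,e_m$. An *impurity measure* is any function $I:\Omega\to\mathbb R$. Subtracting a linear function from $I$ shifts $f$ by a constant, so **we assume throughout that $I(e_k)=0$ for all $k$**.

**Definition 1** A *ray* is a segment joining a vertex $e_k$ to a point $r\in\Omega$ with $r_k=0$. We call $I$ *(strictly) ray-concave* if it is (strictly) concave on every ray.

For $v\ge0$ put $|v|=\sum_i v_i$ and

$$\Phi(v)=|v|\,I(v/|v|),\qquad \Phi(0)=0 .$$

**Fact 1** *(Perspective)* Let $J(x)=I((1-x)r+xe_k)$, so that $\Phi(r+te_k)=J(x)/(1-x)$ with $x=t/(1+t)$. This function of $t$ is concave, strictly concave or convex on an interval exactly when $J$ is so on the corresponding interval. If $J$ is concave on $[0,1]$, it is also nondecreasing in $t$. If $I$ is continuous at $e_k$, it is $o(t)$ as $t\to\infty$.

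**Fact 2** *(Lipschitz functions)* A locally Lipschitz function on an interval is differentiable almost everywhere and is the integral of its derivative.

**Fact 3** *(Convex envelope)* If a continuous function $g$ is not convex on $[p,q]$, there are an affine $\ell\le g$ on $[p,q]$ and points $p'<q'$ of $[p,q]$ with $\ell=g$ at $p',q'$ and $\ell<g$ between them.

**Fact 4** *(Motzkin & Straus, 1965)* If a graph has adjacency matrix $B$ and independence number $\alpha$, the minimum of $\sum_i x_i^2+x^TBx$ over probability vectors $x$ is $1/\alpha$.

**Fact 5** *(Murty & Kabadi, 1987)* A symmetric matrix $A$ is *copositive* if $x^TAx\ge0$ for all $x\ge0$. Testing copositivity of a rational matrix is in coNP.

## 3 Notation

Until Section 4.4, attribute values are distinct. A *sequence* is then a word of length $N$ over $\{1,\dots,m\}$ containing at least two different letters. A *run* is a maximal block of equal letters.

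Let $L_n$ be the vector of class counts of the first $n$ letters, and let $T=L_N$. The *cuts* are $n=1,\dots,N-1$, and we identify $n$ with $L_n$. Define the *gain* and the *score* by

$$G(L)=\Phi(T)-\Phi(L)-\Phi(T-L),\qquad \rho(L)=\frac{G(L)}{|T|\,h(|L|/|T|)} .$$

Here $h$ is a *normalizer*: a positive concave function on $(0,1)$ with $x(1-x)/h(x)\to0$ at both ends. We set $\rho(0)=\rho(T)=0$.

A cut is *optimal* if it has the largest score among the cuts. With $h\equiv1$, the *plain rule*, this means that it minimizes $f$. With $h(x)=-x\log x-(1-x)\log(1-x)$, the score is the gain ratio.

**Definition 2** A rule is *well-behaved* if, on every sequence, some optimal cut is a boundary point. It has the *boundary property* if, on every sequence, all optimal cuts are boundary points.

If $\Phi$ is differentiable at $T$, put $\ell_T(v)=\nabla\Phi(T)\cdot v$ and $E_T=\Phi-\ell_T$. Homogeneity gives $E_T(T)=0$, so

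$$G(L)=-E_T(L)-E_T(T-L). \tag{1}$$

Consequently, uniformly for bounded $v\ge0$,

$$G(\eta v)=-\eta E_T(v)+o(\eta)\qquad(\eta\downarrow0). \tag{2}$$

## 4 Theorems and Proofs

We begin with a method for constructing counterexamples. We then treat:

- any number of classes and any normalizer (Theorem 4.1);
- two classes and an arbitrary function $I$ (Theorem 4.2);
- repeated attribute values (Theorem 4.3).

### 4.1 A Path Model for Long Sequences

Let $T$ be a real vector with positive coordinates. A *path* $P$ is a polygonal line with distinct vertices $0=P_0\le P_1\le\dots\le P_d=T$, ordered coordinatewise. Its *mixed part* $P^\circ$ consists of $P_1,\dots,P_{d-1}$ and all closed edges that are not parallel to a coordinate axis.

We call $P$ a *trap* if $\max_P\rho>\max_{P^\circ}\rho$.

**Lemma 4.1** *Suppose that $I$ is bounded, that $\Phi$ is continuous at $L$ and $T-L$ for each $L\in P$, and that $\Phi(T+z)-\Phi(T)=O(\|z\|)$ as $z\to0$. Then $\rho$ is continuous on $P$. If $P$ is a trap, there are $\delta>0$ and arbitrarily long sequences on which every boundary point scores at least $\delta$ below the optimum.*

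**Proof:** Near $L=0$ we have $G(L)=O(|L|)$, so $\rho(L)\to0$. The same holds at $T$, since $G(L)=G(T-L)$. Continuity elsewhere is immediate.

For a large integer $M$, follow $\lfloor ML\rfloor$ as $L$ traverses $P$. Write the letter $i$ whenever coordinate $i$ increases, ordering simultaneous increases arbitrarily. This gives a sequence with total $T^M=\lfloor MT\rfloor$.

After division by $M$, every cut is within $O(1/M)$ of $P$, and every point of $P$ is within $O(1/M)$ of a cut. Every boundary point is within $O(1/M)$ of $P^\circ$, because an axis-parallel edge writes only one kind of letter.

If cuts $L^M$ satisfy $L^M/M\to L$, their scores tend to $\rho(L)$. This is clear unless $L\in\{0,T\}$. Suppose $L=0$. Since $T^M=MT+O(1)$ and $|L^M|\ge1$, both $\Phi(T^M)$ and $\Phi(T^M-L^M)$ differ from $\Phi(MT)$ by $O(|L^M|)$. The score is therefore $O(x/h(x))$ with $x=|L^M|/|T^M|\to0$. The case $L=T$ is symmetric.

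By compactness, the optimal score tends to $\max_P\rho$, while the best boundary score has upper limit at most $\max_{P^\circ}\rho$. □

Under these hypotheses, either of the following makes $P$ a trap for *every* normalizer:

- **(T1)** $G\le0$ on $P^\circ$, and $G>0$ somewhere on $P$.
- **(T2)** $G<0$ on $P^\circ$. (Recall that $\rho(0)=0$.)

### 4.2 Ray-Concave Impurity Measures

Our principal result is the following.

**Theorem 4.1** *Fix $m\ge2$ and any normalizer.*

*(a) If $I$ is ray-concave, the rule is well-behaved. If $I$ is strictly ray-concave, it has the boundary property.*

*(b) Let $I$ be continuous on $\Omega$ and differentiable in its relative interior. Then the rule is well-behaved if and only if $I$ is ray-concave. Otherwise there are $\delta>0$ and arbitrarily long sequences on which every boundary point scores at least $\delta$ below the optimum.*

*(c) Let $I$ be real-analytic on a neighborhood of $\Omega$. Then the rule has the boundary property if and only if $I$ is ray-concave and is affine on no edge of $\Omega$.*

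**Proof:** We proceed in three stages.

- Lemma 4.2 gives (a).
- Under the hypotheses of (b), Lemma 4.1 applies to every path. If no trap exists, then $\Phi$ is nondecreasing in each coordinate (Lemma 4.3), and from this $I$ is ray-concave (Lemma 4.4). This gives (b).
- Lemma 4.5 settles ties for analytic measures. Together with (b), it gives (c). □

The first lemma handles the ratio by the standard device of Dinkelbach (1967).

**Lemma 4.2** *Let $I$ be ray-concave. The optimal score $\kappa$ is nonnegative. If an optimal cut lies strictly inside a run extending from position $a$ to position $b$, then all cuts in $[a,b]$ are optimal, and $\Phi(L_n)$ and $\Phi(T-L_n)$ are affine in $n$ for $a\le n\le b$.*

**Proof:** Fact 1 gives $G(L_1)\ge0$, so $\kappa\ge0$. Set $h(0)=h(1)=0$, which preserves concavity. Then

$$D(n)=\Phi(T)-\Phi(L_n)-\Phi(T-L_n)-\kappa N h(n/N)$$

is nonpositive for $0\le n\le N$, and a cut is optimal exactly when $D$ vanishes there. Each of the last three terms, taken with its sign, is convex on $a,\dots,b$. A convex sequence with an interior maximum is constant. Hence $D=0$ on the run, and each of the three terms is affine. □

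At least one of $a,b$ is a boundary point, so the rule is well-behaved. Moreover, at least one side of the cut contains a class other than that of the run. Strict ray-concavity makes the corresponding term strictly concave, which excludes an interior optimum. Thus (a) holds.

We now turn to the central step of the converse.

**Lemma 4.3** *Under the hypotheses of Theorem 4.1(b), if no trap exists, then $\Phi$ is nondecreasing in each coordinate.*

**Proof:** Fix $k$ and write vectors as $(u,t)$, where $t$ is coordinate $k$. Suppose the conclusion fails. By continuity there are a positive vector $r$ and $0<s_0<s_1$ with $\Phi(r,s_0|r|)>\Phi(r,s_1|r|)$. Choose $\varepsilon_0>0$ and an open convex cone $W\ni r$ of positive vectors such that

$$\Phi(u,s_0|u|)-\Phi(u,s_1|u|)>\varepsilon_0(s_1-s_0)|u|\qquad(u\in W). \tag{3}$$

Define the convex cone

$$K=\{(u,t):u\in W\cup\{0\},\ t\ge s_0|u|\}.$$

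For $0<\varepsilon<\varepsilon_0$ and $u\in W$, let

$$\psi_\varepsilon(u)=\min_{t\ge s_0|u|}\bigl(\Phi(u,t)+\varepsilon t\bigr).$$

The minimum exists because $\Phi(u,t)=o(t)$. By (3), it is not attained at $t=s_0|u|$. If it is attained at $S$, call $T=(u,S)$ an *$\varepsilon$-minimizer*. Such a point satisfies $\ell_T(e_k)=-\varepsilon$, and hence

$$E_T(u',t)=\Phi(u',t)+\varepsilon t-\ell_T(u',0),\qquad \psi_\varepsilon(u)=\ell_T(u,0). \tag{4}$$

**Claim 1** *If $T=(u,S)$ is an $\varepsilon$-minimizer, then $\psi_\varepsilon(u')\ge\ell_T(u',0)$ for all $u'$ near $u$.*

By (4), $E_T\ge0$ on the planar cone

$$\Pi=\{(\theta u,t):\theta\ge0,\ t\ge s_0\theta|u|\}.$$

Also $E_T(e_k)=\varepsilon>0$ and $E_T(u,s_0|u|)>0$. Take $u'$ so close to $u$ that $u'<2u$ coordinatewise and that $E_T(X)>0$ for $X=(u',s_0|u'|)$.

Suppose $E_T(u',t')<0$ for some $t'>s_0|u'|$. By continuity at $e_k$, there is $c>\max(t',2s_0|u|)$ such that $E_T>0$ on the segment from $Y=(u',c)$ to $Y'=(2u,c)$. For small $\eta>0$, consider the path

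$$0,\quad \eta X,\quad \eta Y,\quad \eta Y',\quad T .$$

By (2), $G\le0$ on the first and third edges, and $G>0$ at the point $\eta(u',t')$ of the second edge, which is parallel to $e_k$. Both $\eta Y'$ and $T-\eta Y'$ lie in $\Pi$. Thus $L,T-L\in\Pi$ along the last edge, where (1) gives $G\le0$. The path satisfies (T1), a contradiction.

**Claim 2** *For every $\varepsilon\in(0,\varepsilon_0)$ and every $\varepsilon$-minimizer $T$, we have $E_T\ge0$ on $K$.*

The function $\psi_\varepsilon$ is upper semicontinuous, being the infimum over $s\ge s_0$ of the continuous functions $\Phi(u,s|u|)+\varepsilon s|u|$.

Suppose it exceeds its chord on some segment of $W$. Consider the first point at which the excess is maximal; it is interior to the segment. By Claim 1, the excess has a local affine minorant touching it there. This minorant has a local maximum, so it is constant. The excess is therefore also maximal at earlier points, a contradiction.

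Hence $\psi_\varepsilon$ is convex, and the local inequality of Claim 1 holds throughout $W$. The claim follows from (4) and $E_T(e_k)>0$.

Now fix $\varepsilon$, and let $T=(r,S)$ be the $\varepsilon$-minimizer over $r$ with the largest $S$. Put

$$Z=\{L: L,\,T-L\in K,\ E_T(L)=E_T(T-L)=0\},\qquad V=\operatorname{span}(Z-T/2).$$

Since $T\in Z$, the subspace $V$ contains $T$, and hence all of $Z$.

**Claim 3** $e_k\notin V$.

The set $Z-T/2$ is symmetric about the origin. If $e_k\in V$, its convex hull therefore contains a positive multiple of $e_k$. Thus $\tfrac12(r,S+\beta)\in\operatorname{conv}Z$ for some $\beta>0$.

Let $0<\varepsilon'<\varepsilon$, let $T'=(r,S')$ be an $\varepsilon'$-minimizer, and put $\nu=\ell_{T'}-\ell_T$. Claim 2 gives $\nu\le\Phi-\ell_T=0$ on $Z$, so $\nu(r,S+\beta)\le0$. On the other hand,

$$\nu(r,S')=E_T(T')\ge0,\qquad \nu(e_k)=\varepsilon-\varepsilon'>0 .$$

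Hence $S'\ge S+\beta$. As $\varepsilon'\uparrow\varepsilon$, the points $T'$ stay bounded, because $\Phi(r,t)=o(t)$. Their limit points are $\varepsilon$-minimizers, contradicting the choice of $S$.

By Claim 3, there is a linear functional $\mu$ that vanishes on $V$ and has $\mu(e_k)=1$. Since $\mu(T)=0$ and $T$ is positive, some $j$ has $\mu(e_j)<0$. For small $\eta>0$, consider the path

$$0,\quad \eta e_k,\quad T/2-\eta e_j,\quad T/2+\eta e_j,\quad T-\eta e_k,\quad T .$$

It lies in $K$, since $T$ is interior to $K$, and it is invariant under $L\mapsto T-L$. Its mixed part is contained in its closed second and fourth edges. We have $\mu>0$ on the second and $\mu<0$ on the fourth, so neither meets $Z$. By (1) and Claim 2, $G<0$ on both. The path satisfies (T2), which is the final contradiction. □

**Lemma 4.4** *Under the hypotheses of Theorem 4.1(b), if no trap exists, then $I$ is ray-concave.*

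**Proof:** By Fact 1 and continuity, it suffices to show that $\varphi(t)=\Phi(r,t)$ is concave on $(0,\infty)$ for each $k$ and each positive $r$. Suppose it is not. Then there are $0<s_0<s<s_1$ such that the chord slope

$$\sigma(t)=\frac{\varphi(t)-\varphi(s_0)}{t-s_0}$$

satisfies $\sigma(s_1)-\sigma(s)=2\beta>0$. We have $\sigma\ge0$ by Lemma 4.3, and $\sigma(t)\to0$ as $t\to\infty$ by Fact 1.

For $0<\gamma\le\beta/s_1$, let $S$ maximize $\sigma(t)-\gamma t$ on $[s,\infty)$. Comparison with $s_1$ gives $\sigma(S)\ge\sigma(s)+\beta\ge\beta$. Hence $S$ is bounded independently of $\gamma$, $S>s$, and $\sigma'(S)=\gamma$.

Let $T=(r,S)$. Since $\varphi'(S)=\sigma(S)+\gamma(S-s_0)$, we obtain

$$\begin{aligned}
E_T(r,s_0)&=\gamma(S-s_0)^2>0,\\
E_T(r,s)&=(\sigma(s)-\sigma(S))(s-s_0)+\gamma(S-s_0)(S-s).
\end{aligned}$$

Fix $\gamma$ so small that the second quantity is negative, and consider the path

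$$0,\quad\eta(r,s_0),\quad\eta T,\quad T .$$

For small $\eta$, (2) gives $G\le0$ on the first edge and $G(\eta(r,s))>0$. The second edge is parallel to $e_k$, and $G=0$ on the third by homogeneity. Thus (T1) holds, a contradiction. □

**Lemma 4.5** *Let $I$ be ray-concave and analytic near $\Omega$. The boundary property fails if and only if $I$ is affine on some edge.*

**Proof:** If $I$ is affine on $[e_i,e_j]$, both cuts of the sequence $i\,i\,j$ are optimal.

Conversely, let an optimal cut $L$ lie inside a run of class $k$, and put $\ell=\ell_{e_k}$. Then $\ell(e_k)=0$, and $\Phi(v+te_k)=t\,\Phi(e_k+v/t)\to\ell(v)$ as $t\to\infty$. Monotonicity gives $\Phi\le\ell$.

By Lemma 4.2 and concavity, $\Phi$ is affine on intervals in direction $e_k$ through $L$ and through $T-L$. By analyticity and the $o(t)$ bound, it is constant on the corresponding half-lines. Thus $\Phi=\ell$ at both points, and $G(L)=\Phi(T)-\ell(T)\le0$.

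Since $\kappa\ge0$, it follows that $\kappa=0$ and $\Phi(T)=\ell(T)$. For all $n\le N$ we now have

$$0\ge G(L_n)=(\ell-\Phi)(L_n)+(\ell-\Phi)(T-L_n),$$

so $\Phi(L_n)=\ell(L_n)$. The shortest prefix containing a class $j\ne k$ has counts $e_j+ae_k$ with $a\ge0$. The nondecreasing analytic function $\Phi(e_j+te_k)$ attains its limit at $t=a$, so it is constant. Hence $I=0$ on $[e_j,e_k]$. □

### 4.3 Arbitrary Impurity Measures for Two Classes

Let $m=2$ and $h\equiv1$. Write $I(p)$, where $p$ is the proportion of class 1, and let $\tau_p$ be the tangent line of $I$ at $p$ when it exists. Only rational arguments of $I$ affect the rule.

**Theorem 4.2** *Let $I:[0,1]\to\mathbb R$ be any function with $I(0)=I(1)=0$. The plain rule has the boundary property if and only if both of the following hold.*

*(A) On the rationals in $(0,1)$, $I$ is positive, $I(p)/(1-p)$ is strictly increasing, and $I(p)/p$ is strictly decreasing. These values then have a locally Lipschitz extension to $(0,1)$, again denoted by $I$.*

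*(B) Whenever $I$ is differentiable at points $p<q$ of $(0,1)$ and is not convex on $[p,q]$,*

$$\tau_p(0)<\tau_q(0)\qquad\text{and}\qquad\tau_p(1)>\tau_q(1).$$

**Proof:**

- Lemma 4.6 shows that (A) is necessary.
- Lemma 4.7 derives (B) with weak inequalities, and Lemma 4.8 makes them strict.
- Lemma 4.9 shows that (A) and (B) are sufficient. □

Call $v_1/v_2$ the *odds* of a vector $v$, so that a proportion $p$ has odds $s=p/(1-p)$. Put $\varphi(s)=\Phi(s,1)$. Where the derivatives exist,

$$\varphi'(s)=\tau_p(1),\qquad\varphi(s)-s\varphi'(s)=\tau_p(0). \tag{5}$$

By homogeneity, (A) says that $\Phi(a+1,b)>\Phi(a,b)$ for integers $a\ge0$, $b\ge1$, and likewise with the classes exchanged. It implies

$$0<\varphi(s')-\varphi(s)<(s'-s)\varphi(s)/s$$

for rational $0<s<s'$, which gives the stated extension. It also gives $0\le\Phi(v)\le|v|\Phi(1,1)$. Lemma 4.1 therefore applies to paths along which $L$ and $T-L$ are each positive or the zero vector. We use only such paths below.

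**Lemma 4.6** *The boundary property implies (A).*

**Proof:** For $a\ge1$, take the sequence $1^{a+1}2^b1^a$. At its two boundary points, $Nf$ equals $\Phi(a,b)$ and $\Phi(a+1,b)$. At the non-boundary cut $n=a$, it equals $\Phi(a+1,b)$. Hence $\Phi(a,b)<\Phi(a+1,b)$. For $a=0$, use $1^22^b$. The other coordinate is symmetric. □

**Lemma 4.7** *The boundary property implies (B) with weak inequalities.*

**Proof:** Let $p<q$ be as in (B), with odds $x<y$.

**Claim 1** *If $\tau_q(p)>I(p)$, then $\tau_q(1)\le\tau_p(1)$. Otherwise $\tau_q\le I$ on $[p,q]$.*

Put $T=(y,1)$ and $g(s)=-E_T(s,1)$, which has the sign of $\tau_q-I$ at odds $s$. If $g(s)>\max(0,g(x))$ for some $s\in(x,y)$, then by (2) the path $0,\ \eta(x,1),\ \eta T,\ T$ is a trap for small $\eta$. Thus $g\le\max(0,g(x))$ on $[x,y]$. If $g(x)>0$, this gives $g'(x)\le0$, which is the first assertion by (5). If $g(x)\le0$, it gives the second.

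Let $d=\tau_p-\tau_q$. We must show $d(0)\le0\le d(1)$. If $d(p)<0$, Claim 1 gives $d(1)\ge0$, and then $d(0)<0$. The case $d(q)>0$ follows by exchanging the classes, and $d\equiv0$ is trivial.

It remains to exclude $d(p)\ge0\ge d(q)$ with $d\not\equiv0$. In that case $I'(p)<I'(q)$, and Claim 1 and its mirror image give $I\ge\max(\tau_p,\tau_q)$ on $[p,q]$.

Take $\ell,p',q'$ from Fact 3. If $\ell$ met $I$ at both $p$ and $q$, its slope would be at most $I'(p)$ and at least $I'(q)$, which is impossible. Exchanging the classes if necessary, assume $\ell(p)<I(p)$. Then the odds of $p',q'$ satisfy $x<x'<y'\le y$. If $q'=q$, then $\ell=\tau_q$: its slope is at least $I'(q)$ because $\ell\le I$, and at most $I'(q)$ because $\ell(p')\ge\tau_q(p')$.

Put $E(v)=\Phi(v)-|v|\,\ell(v_1/|v|)$ and $H(L)=E(L)+E(T-L)$, where now

$$T=(x',1)+M(y',1),\qquad M>1 .$$

Then $G=E(T)-H$. On the path $0,\ (x,1),\ (y',1),\ T$, we have $H(x',1)=0$.

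**Claim 2** *For large $M$, $H>0$ on the closed first and last edges.*

On the last edge, each nonzero side has odds in $[x',y']$, and at least one has odds in $(x',y')$. So $H>0$ there.

On the first edge, $L=\theta(x,1)$ and $E(L)=\theta E(x,1)$, with $E(x,1)>0$. The other side is

$$T-L=(x'-\theta x,\,1-\theta)+M(y',1).$$

For $\theta\le\theta_0=(y'-x')/(y'-x)$, its odds lie in $[x',y']$. Hence $H>0$, using $E(T)>0$ when $\theta=0$.

For $\theta\ge\theta_0$, it suffices that $E(T-L)\ge-o(1)$ uniformly as $M\to\infty$. If $q'<q$, this holds because $E\ge0$ near $(y',1)$. If $q'=q$, it holds because $E$ and its gradient vanish there.

The path is therefore a trap, a contradiction. □

**Lemma 4.8** *Under the boundary property, the inequalities of Lemma 4.7 are strict.*

**Proof:** By symmetry, suppose $\tau_p(1)=\tau_q(1)=\lambda$, and let $x<y$ be the odds of $p,q$. Put $\chi(s)=\varphi(s)-\lambda s$. This function is not convex on $[x,y]$. By (5) and Lemma 4.7,

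$$\chi'(x)=\chi'(y)=0,\qquad c_1:=\chi(x)\le c_2:=\chi(y).$$

Moreover, for any differentiability points $z<z'$,

$$\chi'(z)\le\chi'(z')\ \text{ if $\chi$ is convex on $[z,z']$},\qquad \chi'(z)\ge\chi'(z')\ \text{ otherwise}. \tag{6}$$

Let $[x,a]$ and $[b,y]$ be the longest initial and final subintervals of $[x,y]$ on which $\chi$ is convex. Then $a\le b$, $a<y$ and $b>x$. The function $\chi$ is nondecreasing on $[x,a]$ and nonincreasing on $[b,y]$. It is constant on $[a,b]$, by (6) applied against both $x$ and $y$. Since it is not constant on $[x,y]$, we have $\chi(a)>c_1$. Also $\chi\ge c_1$ on $[x,y]$.

**Claim** *There is an open interval $J_1$ ending at $x$ on which $\chi=c_1$. There is an open interval $J_2$ to the right of $a$, with $y$ as an endpoint, on which $\chi=c_2$.*

Choose $z\in(x,a)$ with $\chi'(z)>0$. If $\chi$ were convex on no $[w,z]$ with $w<x$, then (6) would give $\chi'\ge\chi'(z)$ almost everywhere to the left of $x$. This contradicts $\chi'(x)=0$. So $\chi$ is convex on some such $[w,z]$, and $\chi'\le0$ almost everywhere on $(w,x)$. Comparison with $y$ in (6) gives $\chi'\ge0$ there. Take $J_1=(w,x)$.

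If $\chi(b)>c_2$, the reflected argument gives $J_2$ just to the right of $y$. Otherwise take $J_2=(a,y)$. This proves the claim.

Let $J$ be the smallest interval containing $J_1\cup J_2$, so that $\chi\ge c_1$ on $J$. We construct sequences with an optimal non-boundary cut. In both cases $n$ is large, and "bounded" means independently of $n$.

**Case 1** $c_1=c_2$.

Choose words $U,V$ with odds in $J_1,J_2$ such that $\chi>c_1$ at the odds of $UV$. This is possible since $\chi(a)>c_1$. Consider $U^n\,1\,1\,V^n$, and put $E(v)=\Phi(v)-\lambda v_1-c_1v_2$. The optimal cuts minimize $E(L)+E(T-L)$.

This sum is zero at the cut between the two displayed ones, and it is nonnegative whenever both sides have odds in $J$. At any remaining cut, one side has bounded length, so the sum is $E(T)-O(1)\to\infty$. The cut between the ones is therefore optimal.

**Case 2** $c_1<c_2$.

Choose words $U,V$ with odds $s_1\in J_1$ and $s_2\in J_2$, each having the same number $d$ of letters of class 2. Consider

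$$U^n\,1^{nd(s_2-s_1)}\,V^{Mn},$$

whose odds are $s_2$. Fix the integer $M$ so large that $T-L$ has odds in $J_2$ for every cut up to the end of the inserted ones. At these cuts,

$$G(L)=\lambda L_1+c_2L_2-\Phi(L),$$

where $L_1,L_2$ here denote the coordinates of $L$. If $L$ has odds in $J$, the gain is at most $nd(c_2-c_1)$, with equality just after the first inserted one. Otherwise $L$ and its gain are bounded.

At later cuts, $L$ has odds in $J_2$. Either $T-L$ does too and the gain is zero, or $T-L$ and the gain are bounded. Hence the cut after the first inserted one is optimal. □

**Lemma 4.9** *Conditions (A) and (B) imply the boundary property.*

**Proof:** By (A), the first cut has positive gain, and the gain strictly increases along the first run and strictly decreases along the last. Suppose an optimal cut $L$ lies inside another run, say of class 1. Let

$$F(t)=\Phi(L+te_1)+\Phi(T-L-te_1).$$

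This function is locally Lipschitz on $(-1,1)$. By (A), its limits at $\pm1$ exist and are at least $F(\pm1)\ge F(0)$. So it has a minimum at some $t^*\in(-1,1)$, and $F(t^*)<\Phi(T)$.

For $t$ near $t^*$ the gain is positive. By Jensen's inequality, the two sides have different proportions and $I$ is not convex between them. By (B) and (5), $F'$ then has one strict sign almost everywhere near $t^*$. By Fact 2, this contradicts minimality. □

### 4.4 Repeated Values

Now allow samples to share an attribute value, with at least two values and two classes present. Cuts lie between consecutive groups of equal value. A cut fails to be a boundary point exactly when its two adjacent groups together contain just one class. Groups remove competing cuts, so the converse becomes elementary.

**Theorem 4.3** *For arbitrary $m$ and $I$, the plain rule cuts only at boundary points on all such data if and only if $t\mapsto\Phi(u+te_k)$, $t=0,1,\dots$, is strictly increasing and strictly concave for every $k$ and every nonzero integer vector $u\ge0$ with $u_k=0$.*

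**Proof:** Put $v=u+te_k$. The groups $(e_k,e_k,v)$ force $\Phi(v)<\Phi(v+e_k)$. The groups $(v,e_k,e_k,v)$ force $\Phi(v)+\Phi(v+2e_k)<2\Phi(v+e_k)$.

Conversely, a non-boundary cut lies inside a maximal stretch of groups of a single class. If the stretch reaches an end of the data, $f$ strictly decreases toward its other end. Otherwise $f$ is strictly concave along it. In either case some boundary point is better. □

## 5 Applications

### 5.1 A Non-Concave Measure for Three Classes

Let $I=1-\sum_ip_i^2-3p_1p_2p_3$. On a ray toward $e_1$, write $p_1=x$ and $p_2p_3=w(1-x)^2$, where $0\le w\le1/4$. The second derivative is $-4+16w-18wx$, which is negative for $x>0$. By symmetry and Theorem 4.1(a), both the plain rule and the gain ratio have the boundary property.

Yet $I$ is not concave. Its second derivative in direction $(0,1,-1)$ is $6p_1-4$, which is positive for $p_1>2/3$.

### 5.2 Gini with Misclassification Costs

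Breiman et al. (1984) incorporate costs through $I(p)=p^TCp$. Take $C$ symmetric, zero on the diagonal and positive elsewhere. Define matrices $A^k$ by

$$A^k_{ij}=C_{ik}+C_{jk}-C_{ij}\qquad(i,j\ne k).$$

**Theorem 5.1** *For any normalizer, this measure has the boundary property if and only if every $A^k$ is copositive. In particular, it has the property whenever $C$ satisfies the triangle inequality. Deciding the property from a rational matrix $C$ is coNP-complete.*

**Proof:** On the ray from $r$ to $e_k$, the second derivative of $I$ is $-2r^TA^kr$. Since $I$ is affine on no edge, Theorem 4.1(c) gives the criterion. The triangle inequality makes all entries of $A^k$ nonnegative. Membership in coNP follows from Fact 5.

For hardness, take a graph with adjacency matrix $B$ and independence number $\alpha$, and an integer $a\ge1$. Create two classes for each vertex, and one extra class $0$. Assign:

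- cost $1$ between classes of adjacent vertices;
- cost $2$ between all other pairs of distinct nonzero classes;
- cost $1-1/(2a)$ between class $0$ and every other class.

For $k\ne0$, all entries of $A^k$ are nonnegative. Let $r$ be a probability vector on the nonzero classes, and let $x_i$ be its total mass at vertex $i$. Then

$$r^TA^0r=-\frac1a+2\sum_jr_j^2+x^TBx .$$

For fixed $x$, the least value of $2\sum_j r_j^2$ is $\sum_i x_i^2$. By Fact 4, the overall minimum is $1/\alpha-1/a$. The boundary property thus holds exactly when $\alpha\le a$, which is coNP-hard to decide. □

Metric costs need not give a concave measure. For the shortest-path metric of $K_{2,3}$, a standard example (Deza & Laurent, 1997), the direction $z=(3,3,-2,-2,-2)$ has $z^TCz=12>0$.

### 5.3 Rényi Entropy

**Corollary 5.2** *Let $I=(1-\alpha)^{-1}\log\sum_ip_i^\alpha$ with $\alpha>1$. If $m>1+4^{\alpha/(\alpha-1)}$, or if $\alpha=2$ and $m\ge3$, then no normalizer makes the rule well-behaved.*

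**Proof:** On the ray from $e_1$ to the center of the opposite face, the endpoint values are $0$ and $\log(m-1)$. The midpoint value is at most $\frac{\alpha}{\alpha-1}\log2$, so concavity fails in the first case.

For $\alpha=2$ we have $I(1-x,x/2,x/2,0,\dots,0)=2x+x^2/2+O(x^3)$, which is not concave. Theorem 4.1(b) applies in both cases. □

### 5.4 Measures with Corners or Jumps

For two classes, consider

$$I(p)=\min\Bigl\{p(1-p),\ \tfrac{11}{64}+\tfrac14\bigl(p-\tfrac12\bigr)^2\Bigr\}.$$

It is strictly convex on $[1/4,3/4]$, and inside that interval $\tau_p(0),\tau_p(1)\in[3/32,7/32]$. Outside it, $\tau_p(0)=p^2$ and $\tau_p(1)=(1-p)^2$. All these values are positive, which gives (A). Since $1/16<3/32$ and $7/32<9/16$, (B) holds as well. So this continuous, symmetric, non-concave measure cuts only at boundary points.

The same is true of $I(p)=\sqrt{p^2+(1-p)^2}$ on $(0,1)$ with $I(0)=I(1)=0$, for which (A) is clear and (B) is vacuous.

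Applying either function to $p_1$ gives, for any $m$, a well-behaved plain rule whose measure is not ray-concave. Thus neither differentiability nor continuity can be dropped from Theorem 4.1(b).

## 6 Conclusion

For smooth impurity measures, ray-concavity is exactly the condition under which a search for the best cut may be confined to boundary points, for the plain rule and the gain ratio alike. We have also characterized the measures whose optimal cuts are *all* boundary points in three settings:

- analytic measures, with any number of classes and any normalizer;
- arbitrary measures for two classes, under the plain rule;
- arbitrary measures with repeated values allowed, under the plain rule.

For three or more classes and distinct values, we have not classified the well-behaved non-smooth measures, nor the non-analytic measures with the boundary property.
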